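\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\title[Unit-Distance Representations in Balls and Hyperspheres]{%
  The Dimension Cost of Moving Unit-Distance Representations
  from Balls to Hyperspheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\thbar}{\overline{\vartheta}}

\begin{document}

\begin{abstract}
  We study the dimension needed to move a unit-distance representation
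  of a graph from a Euclidean ball to a hypersphere. De Carli Silva and
  Tun\c{c}el proved that the radius need not grow if the dimension is
  unrestricted. We show that, for each fixed radius strictly between
  $1/2$ and $1/\sqrt2$, a representation in a $d$-dimensional ball
  requires $2^{\Theta(d)}$ dimensions in the worst case. The upper bound
  comes from an explicit map, which replaces the semidefinite program in
  their argument. For the lower bound we construct, for all large $d$, a
  graph that has a representation in such a ball and, up to congruence,
  no other representation in any dimension below an exponential
  threshold. This representation lies on no hypersphere of any radius.
  It follows that adding one node or one edge can raise the dimension of
  a graph exponentially, even if the theta number of its complement is
  arbitrarily close to~$2$.
\end{abstract}

\maketitle

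\section{Introduction}

A unit-distance representation of a graph can be small in two ways: it
can have a small radius, or it can use few dimensions. The radius is well
understood. Lov\'asz~\cite{LovaszSDP} expressed the radius of the
smallest hypersphere containing a representation in terms of the theta
number. De Carli Silva and Tun\c{c}el~\cite{CST} proved that a solid ball
allows no smaller radius, and deduced that representations in balls can
be glued along a clique with no increase in radius. They remarked that
their proof gives no geometric construction from the original
representations, since it solves a semidefinite program afresh. In this
paper we ask how many dimensions such a construction must use.

We first give an explicit map from the ball to the hypersphere. For fixed
$0<\eps<1/4$ and large $d$, it takes a representation in a
$d$-dimensional ball of squared radius $1/4+\eps$ to a hypersphere of the
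same radius in dimension at most $2^{3\eps d}$. Our main result is that
more than $2^{c\eps^2d}$ dimensions can be necessary, where $c>0$ is an
absolute constant. This remains so if the hypersphere may have any
radius. Gluing a single triangle at a node can also have an exponential
cost in dimension.

Exponential lower bounds on the dimension of orthonormal representations
of distance graphs have previously been obtained from the theta number.
In our balls that method gives at most $2/(1-4\eps)$. We use polynomial
interpolation instead, and prove something stronger: the representation
of our graph is unique, up to congruence, among all representations of
dimension at most $2^{c\eps^2d}$. As a by-product we answer two questions
of Noble~\cite{Noble} on deleting a node or an edge.

\section{Preliminaries}

All graphs are finite and simple. Norms are Euclidean, balls are closed,
and $[n]$ stands for $\{1,\dots,n\}$. We write $\chi(G)$ for the
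chromatic number of $G$, and $\thbar(G)$ for the theta
number~\cite{Lovasz79} of its complement. If $z$ is a $0/1$ vector, then
$|z|$ is its number of ones, and
$\varphi_S(z):=(-1)^{\sum_{i\in S}z_i}$ for each set $S$ of coordinates.

We follow the terminology of~\cite{CST}. A map $u\colon V(G)\to\R^d$ is a
\emph{unit-distance representation} of $G$ if it sends adjacent nodes to
points at distance~$1$. It need not be injective. It is a
\emph{hypersphere representation} if, in addition, all $\norm{u(i)}^2$
are equal, and the least possible common value is $t(G)$. The least
possible value of $\max_i\norm{u(i)}^2$ over unit-distance
representations is $t_b(G)$. Neither definition restricts~$d$.
By~\cite{LovaszSDP} and~\cite[Section~3]{CST},
\begin{equation}\label{eq:known}
  t_b(G)=t(G)=\tfrac12\bigl(1-1/\thbar(G)\bigr).
\end{equation}

The least dimension of a unit-distance representation is $\dim(G)$. The
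least dimension of a hypersphere representation with squared radius at
most $1/2$ is $\dim_h(G)$. Finally, $\dim_o(G)$ is the least dimension of
an assignment of unit vectors to the nodes in which adjacent nodes
receive orthogonal vectors.

Throughout, $c:=10^{-7}$; we have not tried to optimize this constant.
The number $\eps$ is fixed. Asymptotic notation and the phrase
``sufficiently large'' may depend on it.

\section{From balls to hyperspheres}\label{sec:main}

For $d\ge1$ and $1/4\le t<1/2$, let $\nu(d,t)$ be the least $N$ with the
following property: every graph with a unit-distance representation in a
ball of squared radius $t$ in $\R^d$ has a hypersphere representation
with squared radius $t$ in $\R^N$. For $t=1/4$ adjacent nodes must be
antipodal, so the graph is bipartite and $\nu(d,1/4)=1$. At every larger
radius the growth is exponential:

\begin{theorem}\label{thm:main}
  Let $0<\eps<1/4$. For all sufficiently large $d$,
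  \[
    2^{c\eps^2d}<\nu(d,\tfrac14+\eps)\le2^{3\eps d}.
  \]
\end{theorem}

We do not know the correct order of the exponent as a function of $\eps$.
Since a hypersphere contains no three distinct collinear points, the
lower bound follows from the next result, which is proved in
Sections~\ref{sec:graph} and~\ref{sec:unique}.

\begin{theorem}\label{thm:rigid}
  Let $0<\eps<1/4$ and let $d$ be sufficiently large. There are a graph
  $G=(V,E)$ with $|V|\le2^d$ and an injective map $u\colon V\to\R^d$
  such that:
  \begin{enumerate}[(i)]
  \item nodes $i,j$ are adjacent if and only if $\norm{u(i)-u(j)}=1$;
  \item $\norm{u(i)}^2\le1/4+\eps$ for all $i\in V$, and some point of
    $u(V)$ is the midpoint of two others;
  \item if $N\le2^{c\eps^2d}$, then every unit-distance representation
    $v\colon V\to\R^N$ of $G$ satisfies
    $\norm{v(i)-v(j)}=\norm{u(i)-u(j)}$ for all $i,j\in V$.
  \end{enumerate}
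\end{theorem}

\subsection{A geometric construction}

The idea for the upper bound is to multiply the Gram matrix of the given
representation entrywise by a positive semidefinite Cauchy matrix. We
expand that matrix in the geometric series familiar from the solution of
Lyapunov equations~\cite{Smith}, truncate the series, and correct the
error with a colouring.

\begin{proposition}\label{prop:upper}
  Let $0<t<1/2$, and let $i\mapsto u_i\in\R^d$ be a unit-distance
  representation of a graph $G$ with $\norm{u_i}^2\le t$ for all $i$. Put
  $\beta:=t/(1-t)$. If $n\ge\chi(G)$ and $\ell\ge1$ are integers with
  $n\beta^{2\ell-1}\le1$, then $G$ has a hypersphere representation with
  squared radius $t$ in dimension $\ell d+2n$.
\end{proposition}

\begin{proof}
  Put $s:=1/2-t$, $s_i:=1/2-\norm{u_i}^2$ and
  $\beta_i:=(s_i-s)/(s_i+s)$. Then $0\le\beta_i\le\beta<1$, and
  $u_i^Tu_j=-(s_i+s_j)/2$ for every edge $\{i,j\}$. Define
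  \begin{equation}\label{eq:lift}
    y_i:=(1-\beta_i)
    \bigl(u_i\oplus\beta_iu_i\oplus\dots\oplus\beta_i^{\ell-1}u_i\bigr).
  \end{equation}
  From $(1-\beta_i)(1-\beta_j)/(1-\beta_i\beta_j)=2s/(s_i+s_j)$ we get
  \[
    y_i^Ty_j=\frac{2s}{s_i+s_j}
    \bigl(1-\beta_i^\ell\beta_j^\ell\bigr)u_i^Tu_j
  \]
  for all $i,j$. Thus $y_i^Ty_j=-s+s\beta_i^\ell\beta_j^\ell$ on edges,
  and
  \[
    \norm{y_i}^2\le\frac{s}{s_i}\Bigl(\frac12-s_i\Bigr)
    =t-\frac{s_i-s}{2s_i}\le t-\frac{\beta_i}2.
  \]

  Let $f\colon V(G)\to[n]$ be a proper colouring. Let
  $z_1,\dots,z_n\in\R^n$ be the vertices of a regular simplex with
  pairwise inner products $-s$ and squared norms $s(n-1)\le n/2$. As
  $n\beta_i^{2\ell}\le\beta_i$, there is $g_i\ge0$ for which
  \[
    v_i:=y_i\oplus\beta_i^\ell z_{f(i)}\oplus g_ie_{f(i)}
  \]
  has squared norm $t$, where $e_1,\dots,e_n$ is the standard basis of
  $\R^n$. On an edge we have $v_i^Tv_j=-s$, so
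  $\norm{v_i-v_j}^2=2t+2s=1$.
\end{proof}

Taking $n=|V(G)|$ gives a proof of $t_b(G)=t(G)$ by an explicit formula.
It also makes the gluing result of~\cite{CST} geometric: move both
representations to a common hypersphere, and apply an orthogonal map to
one of them so that they agree on the shared clique.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
  Rogers~\cite{Rogers} proved that, for an absolute constant $C$, all
  $d\ge9$ and all $R>1$, a ball of radius $R$ in $\R^d$ can be covered by
  at most $Cd^{5/2}R^d$ balls of radius~$1$. Cover our ball by balls of
  radius $\frac12(1+1/d)^{-1}$. None of them contains both ends of an
  edge, so we obtain a colouring with $n=O(d^{5/2}e^{2\eps d})$ colours.
  Apply Proposition~\ref{prop:upper} with $\ell=O(d)$, and use $e^2<2^3$.
\end{proof}

\subsection{Dimension parameters}

The Moser spindle is used in~\cite[Section~4]{CST} to show that
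$\dim(G)<\dim_h(G)$ can occur. An exponential gap follows from work of
Bri\"et, Buhrman, Leung, Piovesan and Speelman~\cite{BBLPS}, who bound
$\dim_o$ from below for certain Hamming distance graphs by means of the
theta number. Those graphs do lie on hyperspheres of low dimension and
larger radius, and by~\eqref{eq:known} they fit in no ball whose squared
radius is a constant below $1/2$. Theorem~\ref{thm:rigid} removes both
limitations.

\begin{corollary}\label{cor:dim}
  Let $\eps$, $d$ and $G$ be as in Theorem~\ref{thm:rigid}, and put
  $N_0:=2^{c\eps^2d}$. Then $\dim(G)\le d$ and
  $\thbar(G)\le2/(1-4\eps)$, whereas:
  \begin{enumerate}[(i)]
  \item $G$ has no hypersphere representation, of any radius, in
    dimension at most $N_0$; in particular $\dim_h(G)>N_0$ and
    $\dim_o(G)>N_0$;
  \item $\dim(G')>N_0$ if $G'$ arises from $G$ by joining any two
    nonadjacent nodes, or by adding a node adjacent to all others.
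  \end{enumerate}
\end{corollary}

\begin{proof}
  The bound on $\thbar(G)$ follows from~\eqref{eq:known}. In dimension at
  most $N_0$, every unit-distance representation of $G$ contains three
  distinct collinear points, so it lies on no hypersphere. Unit vectors
  that are orthogonal on edges become a hypersphere representation when
  divided by $\sqrt2$. This proves~(i), and also the claim about a new
  node, whose neighbours would lie on a hypersphere. The claim about a
  new edge follows from parts (i) and~(iii) of Theorem~\ref{thm:rigid}.
\end{proof}

Noble~\cite[Questions~2 and~3]{Noble} asked whether deleting an edge
lowers the dimension by at most~$1$, and whether deleting a node lowers
it by at most a constant. The largest drops he reports are $1$ and $2$,
respectively. He requires representations to be injective, which $u$ is,
so both answers are negative.

Raigorodskii~\cite{Raigorodskii} proved that hyperspheres of any fixed
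radius above $1/2$ have exponential chromatic number. Since
$\dim_o\le\chi$, Corollary~\ref{cor:dim} gives a stronger type of bound
for balls. The interior of the ball is essential: a graph represented on
a hypersphere of squared radius at most $1/2$ in $\R^d$ has
$\dim_o\le d+1$; see~\cite[Section~4]{CST}.

The bound on $\dim_o(G)$ does not survive either of two mild relaxations.
First, the matrix $(1-\norm{u(i)-u(j)}^2)_{i,j}$ has unit diagonal,
vanishes on edges, has at most one negative eigenvalue, and has rank at
most $d+2$. With no negative eigenvalue allowed, the rank must exceed
$N_0$. Second, normalizing the vectors $\sqrt s\oplus y_i$
from~\eqref{eq:lift} gives unit vectors in $\R^{\ell d+1}$ whose inner
products on edges lie in $[0,\beta^{2\ell}]$. An error of $2^{-d}$
therefore brings the dimension down to $O(d^2)$.

\subsection{Optimal representations and gluing}

The exponential cost occurs at the optimal radius as well.

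\begin{corollary}\label{cor:glue}
  For all sufficiently large $d$, the following hold.
  \begin{enumerate}[(i)]
  \item There is a graph $H$ with $t_b(H)=t(H)=1/3$ such that $t_b(H)$ is
    attained in $\R^d$, while $t(H)$ is attained in no dimension
    $N\le2^{cd/144}$.
  \item There are a graph $G_1$ and a triangle $G_2$ with exactly one
    common node such that each has a unit-distance representation in a
    ball of squared radius $1/3$ in $\R^d$, while $G_1\cup G_2$ has none
    in a ball of that radius in any dimension $N\le2^{cd/144}$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  The squared norms of the vertices of a unit equilateral triangle sum to
  at least~$1$. So $t_b(K_3)=1/3$, and in a ball of squared radius $1/3$
  all three vertices lie on the boundary. Let $G_1$ be the graph of
  Theorem~\ref{thm:rigid} for $\eps=1/12$. For~(i), take the disjoint
  union of $G_1$ and $K_3$. For~(ii), attach the triangle at a node that
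  $u$ maps to the midpoint of two other points. In a ball of dimension
  $N\le2^{cd/144}$ this node is again such a midpoint, so it cannot lie
  on the boundary.
\end{proof}

\section{A graph in a small ball}\label{sec:graph}

Fix $0<\eps<1/4$, let $d$ be sufficiently large, and set
\begin{gather*}
  h:=\lfloor d/66\rfloor,\qquad D:=\lfloor\eps h/128\rfloor,\qquad
  k:=64D,\qquad q:=512,\\
  m:=2\bigl\lfloor\tfrac12e^{D^2/(3h)}\bigr\rfloor,\qquad M:=m^2,\qquad
  \Lambda:=\sqrt{(h-k)M}.
\end{gather*}
Then $k\le\eps h/2\le h/8$ and $M\le2^D$. Since
$\ln m\sim\eps^2d/(3\cdot128^2\cdot66)$ and $3\cdot128^2\cdot66<10^7$, we
have
\begin{equation}\label{eq:N}
  4D(N+2)\le m\qquad\text{whenever }N\le2^{c\eps^2d}.
\end{equation}

Our point set is a product with three kinds of factors: the even vertices
of a cube, $k$ regular simplices, and $m$ equally spaced points on a
line. The cube accounts for nearly all of the radius. The simplices have
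different sizes, and this allows every two points of the line to be
joined by edges.

\subsection{The construction}

We choose the sizes by a standard equidistribution argument for random
subset sums; compare~\cite{IN}.

\begin{proposition}\label{prop:weights}
  There is $w\in[M]^k$ such that, for every integer $j$, the set
  $\Bcal_j:=\{b\in\{0,1\}^k: M\text{ divides }j^2+w^Tb\}$ is nonempty and
  \begin{equation}\label{eq:bias}
    \sum_{0<|S|\le4D}\bigl|\Ex_{b\in\Bcal_j}\varphi_S(b)\bigr|\le\tfrac12,
  \end{equation}
  where $b$ is uniform on $\Bcal_j$ and $S$ ranges over subsets of $[k]$.
\end{proposition}

\begin{proof}
  This is deferred to Appendix~\ref{sec:app}.
\end{proof}

Fix such a $w$. On $\{0,1\}^k$, a polynomial $f$ of degree at most $2D$
has an expansion $\sum_{|S|\le2D}f_S\varphi_S$. The Gram matrix of these
$\varphi_S$ with respect to the uniform distribution on $\Bcal_j$ has
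unit diagonal. By~\eqref{eq:bias}, the absolute values of the other
entries in any row sum to at most $1/2$. Hence
\begin{equation}\label{eq:gram}
  \Ex_{b\in\Bcal_j}f(b)^2\ge\tfrac12\sum_Sf_S^2.
\end{equation}

Let $X$ be the group of pairs $x=(x',x'')\in\Z_2^{2h}\times\Z_q^k$ with
$|x'|$ even. The \emph{type} of $x$ is $(\alpha,b)$, where $|x'|=2\alpha$
and $b\in\{0,1\}^k$ indicates the nonzero coordinates of $x''$. Put
$J:=\{0,\dots,m-1\}$ and $V:=X\times J$. We call $a$ the \emph{level} of
the node $(x,a)$.

Let $\Delta\colon\Z_q\to\R^{q-1}$ list the vertices of a regular simplex
with unit edges centred at the origin, and define
\[
  u(x,a):=\frac1\Lambda\Bigl[
  \sqrt{M/8}\,\bigl((-1)^{x'_i}\bigr)_{i\in[2h]}
  \oplus\bigoplus_{i\in[k]}\sqrt{w_i}\,\Delta(x''_i)\oplus a\Bigr].
\]
This is an injective map into $\R^{d'}$, where
$d':=2h+511k+1\le66h\le d$. If $x-y$ has type $(\alpha,b)$, then
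\begin{equation}\label{eq:dist}
  \Lambda^2\norm{u(x,a')-u(y,a)}^2=M\alpha+w^Tb+(a'-a)^2.
\end{equation}
Let $G$ be the graph on $V$ whose edges are the pairs at distance~$1$
under $u$. We have $|V|=2^{2h-1}q^km\le2^d$ and
\[
  \norm{u(x,a)}^2\le\frac{h/4+k/2+1}{h-k}
  =\frac14+\frac{3k/4+1}{h-k}\le\frac14+\frac{2k}h\le\frac14+\eps.
\]
Also, $u(x,1)$ is the midpoint of $u(x,0)$ and $u(x,2)$. Only part~(iii)
of Theorem~\ref{thm:rigid} remains to be proved.

For $b\in\R^k$ and $\tau\in\R$, put
\[
  \alpha(b,\tau):=(\Lambda^2-\tau^2-w^Tb)/M.
\]
If $j$ is an integer with $|j|<m$ and $b\in\Bcal_j$, then $\alpha(b,j)$
is an integer in $[h-2k,h-k]$. By~\eqref{eq:dist}, for such $j$ and $b$,
\begin{equation}\label{eq:edges}
  \begin{gathered}
  (x,a')\text{ and }(y,a)\text{ are adjacent whenever}\\
  |a'-a|=|j|\text{ and }x-y\text{ has type }(\alpha(b,j),b).
  \end{gathered}
\end{equation}

\subsection{Interpolating between distances}

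For each type $(\alpha,b)$, let $A_{\alpha,b}$ be the $X\times X$ matrix
whose $(x,y)$ entry is $(-1)^{\alpha+|b|}\binom h\alpha^{-1}$ if $x-y$
has type $(\alpha,b)$, and is zero otherwise. In particular, $A_{0,0}$ is
the identity. On a subspace of very small codimension, these matrices
depend on the type through a polynomial of low degree. This lets us pass
from the types that occur on edges to all the others. The proof uses the
middle eigenspaces of the cube, which also play a key role in the
spectral proof of Kleitman's diameter theorem in~\cite{HKP}.

\begin{proposition}\label{prop:interp}
  There is a subspace $\Ccal\subseteq\R^X$ of codimension at most
  $3m^{-3}|X|$ with the following property. For each $b_0\in\{0,1\}^k$
  there is a polynomial $P_{b_0}(\tau)$ of degree at most $2D$, whose
  coefficients are linear operators on $\Ccal$, such that:
  \begin{enumerate}[(i)]
  \item for each integer $j$ with $|j|<m$, the operator $P_{b_0}(j)$ is
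    the restriction to $\Ccal$ of a linear combination of the matrices
    $A_{\alpha(b,j),b}$ with $b\in\Bcal_j$;
  \item if $\tau\in\R$ and $\alpha_0:=\alpha(b_0,\tau)$ lies in
    $\{0,\dots,h\}$, then $P_{b_0}(\tau)$ is the restriction of
    $A_{\alpha_0,b_0}$ to $\Ccal$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  For $S\subseteq[2h]$, put $r:=\bigl||S|-h\bigr|$. A computation given
  in Appendix~\ref{sec:app} shows that there is a polynomial $\kappa_r$
  of degree at most $r$ with
  \begin{equation}\label{eq:kraw}
    \sum_{z\in\Z_2^{2h},\ |z|=2\alpha}\varphi_S(z)
    =(-1)^\alpha\binom h\alpha\kappa_r(\alpha)
    \qquad(\alpha=0,\dots,h).
  \end{equation}
  Fix an orthogonal basis of $\R^{\Z_q}$ containing the constant function
  $1$. As $g_1,\dots,g_k$ range over this basis, the functions
  $x\mapsto\varphi_S(x')\prod_ig_i(x''_i)$ form a basis of $\R^X$. Each
  is listed twice, because $S$ and its complement give the same function.
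  Put $Z:=\{i:g_i=1\}$. By~\eqref{eq:kraw}, this function is an
  eigenvector of $A_{\alpha,b}$ with eigenvalue
  $\kappa_r(\alpha)\prod_{i\in Z}(1-qb_i)$.

  Let $\Ccal$ be spanned by the basis functions with $r\le D$ and
  $|Z|\le D$. By Hoeffding's inequality and a union bound, the proportion
  omitted is at most
  \[
    2e^{-D^2/h}+\binom kDq^{-D}\le2e^{-D^2/h}+(e/8)^D
    \le3e^{-D^2/h}\le3m^{-3}.
  \]
  Let $P_{b_0}(\tau)$ multiply each basis function of $\Ccal$ by
  $f(b_0,\tau)$, where
  \[
    f(b,\tau):=\kappa_r\bigl(\alpha(b,\tau)\bigr)\prod_{i\in Z}(1-qb_i).
  \]
  This has degree at most $2D$ in $\tau$, and (ii) is immediate.

  By~\eqref{eq:gram}, a polynomial in $b$ of degree at most $2D$ that
  vanishes on $\Bcal_j$ also vanishes at $b_0$. On such polynomials,
  evaluation at $b_0$ is therefore a fixed linear combination of the
  evaluations at the points of $\Bcal_j$. Every $f(\cdot,j)$ has degree
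  at most $r+|Z|\le2D$, so the same combination proves~(i).
\end{proof}

\section{Uniqueness of low-dimensional representations}\label{sec:unique}

Throughout this section, $v\colon V\to\R^N$ is a unit-distance
representation of $G$ with $N\le2^{c\eps^2d}$. We show first that $v$
agrees with $u$, up to an isometry, on almost all nodes, and then that
there are no exceptions.

The classical result of this kind is the theorem of Beckman and
Quarles~\cite{BQ}, which has finite versions~\cite{Tyszka}. There the
source and the target have the same dimension, and the theorem can fail
for a larger target~\cite{Dekster}. The usual proofs rest on unit
simplices, whereas for $\eps<1/12$ our ball contains no unit triangle.
Our starting point is a dimension count in the spirit of the inertial
bounds of Wocjan and Elphick~\cite{WE}.

\subsection{Polynomial curves through the levels}

We use the standard lifting from M\"obius geometry. For $\xi\in\R^N$, put
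$\hat\xi:=(1,\xi,\norm\xi^2)\in\R^{N+2}$, and define
\[
  [(\lambda,\psi,\mu),(\lambda',\psi',\mu')]
  :=\lambda\lambda'+2\psi^T\psi'-\lambda\mu'-\mu\lambda'.
\]
Then $[\hat\xi,\hat\eta]=1-\norm{\xi-\eta}^2$. The edge constraints thus
become orthogonality relations, and these survive any rescaling of the
vectors $\hat v(x,a)$. We regard $\Ccal^{N+2}$ as a space of maps
$X\to\R^{N+2}$, on which $P_{b_0}(\tau)$ acts coordinatewise. Define the
following spaces.
\begin{itemize}
\item For $a\in J$, let $\Scal_a$ consist of all $\Phi\in\Ccal^{N+2}$
  with $\Phi_y\in\R\,\hat v(y,a)$ for every $y\in X$.
\item For $x\in X$, let $\Lcal_x$ consist of all polynomial maps
  $\Psi\colon\R\to\R^{N+2}$ of degree less than $m-2D$ with
  $\Psi(a)\in\R\,\hat v(x,a)$ for every $a\in J$.
\item Let $\Wcal$ consist of all
  $(\Psi_y)_y\in\bigoplus_{y\in X}\Lcal_y$ with
  $(\Psi_y(a))_y\in\Scal_a$ for every $a\in J$.
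\end{itemize}

Put $R:=3(N+2)m^{-3}|X|$. The space $\Scal_a$ has codimension at most $R$
in $\bigoplus_y\R\,\hat v(y,a)$. So there is $Y_a\subseteq X$ with
$|Y_a|\le R$ such that $\Scal_a$ projects onto
$\bigoplus_{y\notin Y_a}\R\,\hat v(y,a)$. The space $\Wcal$ has
codimension at most $mR$ in $\bigoplus_y\Lcal_y$, and it is contained in
the direct sum of its projections. So it projects onto $\Lcal_x$ for all
but at most $mR$ elements $x$. Let $Y$ be the union of these exceptional
elements and all the sets $Y_a$. By~\eqref{eq:N},
\begin{equation}\label{eq:Y}
  |Y|\le2mR\le|X|/m.
\end{equation}

\begin{proposition}\label{prop:identity}
  Let $b_0\in\{0,1\}^k$, $x\in X$, $a\in J$, $\Psi\in\Lcal_x$ and
  $\Phi\in\Scal_a$. Then
  \begin{equation}\label{eq:identity}
    \bigl[\Psi(\tau),(P_{b_0}(\tau-a)\Phi)_x\bigr]=0
    \qquad\text{for all }\tau\in\R.
  \end{equation}
\end{proposition}

\begin{proof}
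  Let $\tau\in J$. By Proposition~\ref{prop:interp}(i)
  and~\eqref{eq:edges}, the second argument is a linear combination of
  vectors $\hat v(y,a)$ with $(y,a)$ adjacent to $(x,\tau)$. The first is
  a multiple of $\hat v(x,\tau)$. So the left side
  of~\eqref{eq:identity} vanishes at the $m$ points of $J$. It is a
  polynomial in $\tau$ of degree less than $m$, so it is zero.
\end{proof}

We also need a fact about rational curves.

\begin{proposition}\label{prop:rational}
  Let $\gamma$ be a vector of $N$ real rational functions such that
  $\norm{\gamma(\tau+\Lambda)-\gamma(\tau)}^2=1$ identically. Then
  $\gamma(\tau)=\xi+\tau n/\Lambda$ for some $\xi\in\R^N$ and some unit
  vector $n$.
\end{proposition}

\begin{proof}
  Write $\gamma=\gamma_1+\gamma_2$, where $\gamma_1$ is a polynomial map
  and $\gamma_2$ tends to zero at $\pm\infty$. The polynomial map
  $\gamma_1(\tau+\Lambda)-\gamma_1(\tau)$ has norm tending to~$1$, so it
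  is a constant unit vector $n$. Thus
  $\gamma_1(\tau)=\xi+\tau n/\Lambda$.

  For $\delta(\tau):=\gamma_2(\tau+\Lambda)-\gamma_2(\tau)$, the
  hypothesis reads $\norm{\delta(\tau)}^2=-2n^T\delta(\tau)$. Sum this
  over a progression $\tau_0+\Lambda\Z$ that avoids the poles. The right
  side telescopes to zero, so $\delta$ vanishes on the progression. Hence
  $\gamma_2$ is constant there, and the constant is zero. A rational
  function with infinitely many zeros is zero, so $\gamma_2=0$.
\end{proof}

\begin{proposition}\label{prop:line}
  For each $x\in X\setminus Y$ there are a nonzero real polynomial
  $\lambda$ and a map $\gamma(\tau)=\xi+\tau n/\Lambda$ with $\norm n=1$
  such that $\lambda\hat\gamma\in\Lcal_x$.
\end{proposition}

\begin{proof}
  We first show that every $\Psi\in\Lcal_x$ satisfies
  \begin{equation}\label{eq:shift}
    [\Psi(\sigma+\Lambda),\Psi(\sigma)]=0
    \qquad\text{for all }\sigma\in\R.
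  \end{equation}
  As $x\notin Y$, there is $(\Psi_y)_y\in\Wcal$ with $\Psi_x=\Psi$. The
  family $\Phi(\sigma):=(\Psi_y(\sigma))_y$ lies in $\Ccal^{N+2}$ for
  $\sigma\in J$, and hence for all $\sigma\in\R$ by interpolation. The
  polynomial $[\Psi(\tau),(P_0(\tau-\sigma)\Phi(\sigma))_x]$ has degree
  less than $m$ in $\sigma$. By~\eqref{eq:identity} it vanishes whenever
  $\sigma\in J$, so it vanishes identically. Since
  $\alpha(0,\Lambda)=0$, the operator $P_0(\Lambda)$ is the identity.
  Taking $\tau=\sigma+\Lambda$ gives~\eqref{eq:shift}.

  Counting coefficients and constraints, and using~\eqref{eq:N}, we get
  \[
    \dim\Lcal_x\ge(N+2)(m-2D)-(N+1)m=m-2D(N+2)\ge m/2.
  \]
  Write elements of $\Lcal_x$ as $\Psi=(\lambda,\psi,\mu)$. The
  requirement $\deg(\lambda+\mu)<m/2$ imposes $m/2-2D$ linear conditions,
  so some nonzero $\Psi$ meets it. Let $r$ be its degree and
  $(\lambda_r,\psi_r,\mu_r)\ne0$ its leading coefficient. The coefficient
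  of $\sigma^{2r}$ in~\eqref{eq:shift} gives
  \[
    \lambda_r^2+2\norm{\psi_r}^2-2\lambda_r\mu_r=0.
  \]
  If $r\ge m/2$, then $\mu_r=-\lambda_r$, so
  $3\lambda_r^2+2\norm{\psi_r}^2=0$ and the leading coefficient is zero.
  Therefore $r<m/2$.

  We have $\Psi(a)=\lambda(a)\hat v(x,a)$ for $a\in J$. This shows that
  $\lambda\ne0$ and that $\lambda\mu-\norm\psi^2$ vanishes on $J$. The
  latter polynomial has degree less than $m$, so it is zero. Thus
  $\Psi=\lambda\hat\gamma$ for $\gamma:=\psi/\lambda$.
  By~\eqref{eq:shift}, Proposition~\ref{prop:rational} applies
  to~$\gamma$.
\end{proof}

\subsection{An isometry on almost all nodes}

Give $X$ the metric in which $x$ and $y$ are at distance $\alpha+|b|$
when $x-y$ has type $(\alpha,b)$. Let $B_r(x)$ be the set of elements at
distance at most $r$ from $x$.

\begin{proposition}\label{prop:local}
  If $B_3(x)\cap Y=\varnothing$ and $y\in B_3(x)$, then
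  \[
    \norm{v(x,a')-v(y,a)}=\norm{u(x,a')-u(y,a)}
    \qquad\text{for all }a,a'\in J.
  \]
\end{proposition}

\begin{proof}
  Take $\lambda$, $\gamma$ and $n$ for $x$ from
  Proposition~\ref{prop:line}. Let $x-y$ have type $(\alpha_0,b_0)$. Put
  $\rho:=M\alpha_0+w^Tb_0\le3M$ and $j_0:=\sqrt{\Lambda^2-\rho}>0$, so
  that $\alpha(b_0,\pm j_0)=\alpha_0$.

  Choose $\Phi\in\Scal_a$ with $\Phi_y=\hat v(y,a)$ and with
  $\Phi_{y'}=0$ for all other $y'\in B_3(x)$. This is possible because
  $B_3(x)$ misses $Y_a$. By Proposition~\ref{prop:interp}(ii), the vector
  $(P_{b_0}(\pm j_0)\Phi)_x$ is a nonzero multiple of $\hat v(y,a)$.
  Apply~\eqref{eq:identity} to $\Psi=\lambda\hat\gamma$, cancel $\lambda$
  from this polynomial identity, and then put $\tau=a\pm j_0$. We obtain
  \[
    \norm{\gamma(a+j_0)-v(y,a)}=\norm{\gamma(a-j_0)-v(y,a)}=1.
  \]
  So $v(y,a)-\gamma(a)$ is orthogonal to $n$ and has squared norm
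  $1-j_0^2/\Lambda^2=\rho/\Lambda^2$. The case $y=x$ shows that
  $v(x,a')=\gamma(a')$ for all $a'\in J$. The claim now follows from
  Pythagoras' theorem and~\eqref{eq:dist}.
\end{proof}

\begin{proposition}\label{prop:most}
  There is an affine isometric embedding $F\colon\R^{d'}\to\R^N$ such
  that $v(p)=F(u(p))$ for all but at most $e^{-\Omega(h)}|V|$ nodes $p$.
\end{proposition}

\begin{proof}
  Call $x\in X$ \emph{good} if $B_4(x)\cap Y=\varnothing$. Since
  $|B_4(x)|=O(h^8)$, by~\eqref{eq:Y} all but a proportion $O(h^8/m)$ of
  $X$ is good. The set $u(B_1(x)\times J)$ affinely spans $\R^{d'}$:
  flipping two cube coordinates, changing one simplex coordinate, and
  changing the level give differences that span the respective blocks.
  So, for good $x$, Proposition~\ref{prop:local} yields a unique affine
  isometric embedding $F_x$ with $v=F_x\circ u$ on $B_1(x)\times J$.

  If $x$ and $y$ are good and at distance~$1$, then
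  Proposition~\ref{prop:local} applies to any two elements of
  $B_1(x)\cup B_1(y)$. One embedding then serves both sets, so $F_x=F_y$.

  For each $z\in X$, fix a path from $0$ to $z$ with at most $h+k$ steps
  of length~$1$. Choose $x,z\in X$ independently and uniformly, and
  translate the path for $z$ by $x$. Given $z$, each point of the
  translated path is uniform on $X$. So with probability $1-O(h^9/m)$ all
  its points are good, and then $F_{x+z}=F_x$. Fix an $x$ for which the
  conditional probability is at least this large, and let $F:=F_x$. This
  suffices, as $m=e^{\Omega(h)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

We remove the exceptional nodes with a random walk. A step from $(x,a)$
chooses $a'\in J$ uniformly and puts $j:=a'-a$. It then chooses
$b\in\Bcal_j$ uniformly, chooses $z\in X$ uniformly among the elements of
type $(\alpha(b,j),b)$, and moves to $(x+z,a')$. By~\eqref{eq:edges},
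each step follows an edge of $G$.

\begin{proposition}\label{prop:span}
  Let $p\in V$, and let $f\colon\R^{d'}\to\R$ be affine with
  $f(u(p))\ne0$. With probability at least $h^{-3}$, a step from $p$
  reaches a node $p'$ with $f(u(p'))\ne0$.
\end{proposition}

\begin{proof}
  Given $j$ and $b$, the point $u(p')$ is uniform on a finite set
  $Q(b,j)$. The barycentre of this set is obtained from $u(p)$ by
  multiplying the cube block by $1-2\alpha(b,j)/h$, multiplying the $i$th
  simplex block by $1-qb_i/(q-1)$, and adding $j/\Lambda$ to the last
  coordinate. This rule defines a point for all $b\in\R^k$ and $j\in\R$.
  Let $g(b,j)$ be the value of $f$ at that point. Then $g$ is affine in
  $b$, has degree at most $2$ in $j$, and satisfies
  \[
    g(0,\Lambda)+g(0,-\Lambda)=2f(u(p))\ne0.
  \]
  So $g(0,j)\ne0$ for at least $m-2$ of the $m$ choices of $j$.

  For such a $j$, write $g(b,j)=\sum_{|S|\le1}g_S\varphi_S(b)$ on
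  $\{0,1\}^k$. The coefficients are not all zero, and
  $g(b,j)^2\le(k+1)\sum_Sg_S^2$. By~\eqref{eq:gram}, we have
  $g(b,j)\ne0$ for a proportion at least $1/(2k+2)$ of $b\in\Bcal_j$.

  For such a $b$, the function $f$ is not identically zero on $Q(b,j)$. A
  finite group of isometries acts transitively on $Q(b,j)$: permute the
  coordinates of $z'$, and permute the nonzero values of each coordinate
  of $z''$. Fix an affine basis of $Q(b,j)$, which has at most $d'+1$
  points. Each of its images under the group contains a point where
  $f\ne0$. Averaging over the group shows that $f\ne0$ on a proportion at
  least $1/(d'+1)$ of $Q(b,j)$. The product of the three proportions is
  $\Omega(h^{-2})$.
\end{proof}

\begin{proposition}\label{prop:mix}
  Let $\ell:=\lceil\sqrt h\,\rceil$. Uniformly over $p,p'\in V$, the walk
  started at $p$ is at $p'$ after $\ell$ steps with probability at most
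  $e^{o(h)}/|V|$.
\end{proposition}

\begin{proof}
  This is deferred to Appendix~\ref{sec:app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
  Take $F$ from Proposition~\ref{prop:most}, and let
  $U:=\{p\in V:v(p)\ne F(u(p))\}$. It remains to show that $U$ is empty.
  For $p\in U$, consider
  \[
    f(\xi):=\norm{v(p)-F(\xi)}^2-\norm{u(p)-\xi}^2.
  \]
  The quadratic terms cancel, so $f$ is affine. It is positive at $u(p)$,
  and it vanishes at $u(p')$ for every neighbour $p'\notin U$ of $p$. By
  Proposition~\ref{prop:span}, a step from any node of $U$ stays in $U$
  with probability at least $h^{-3}$.

  Suppose $U\ne\varnothing$. A walk started in $U$ is then in $U$ after
  $\ell=\lceil\sqrt h\,\rceil$ steps with probability at least
  $h^{-3\ell}=e^{-o(h)}$. By Propositions~\ref{prop:most}
  and~\ref{prop:mix}, this probability is at most
  $e^{o(h)}|U|/|V|\le e^{-\Omega(h)}$. For large $d$, this is a
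  contradiction.
\end{proof}

\appendix

\section{Proofs of Propositions~\ref{prop:weights} and~\ref{prop:mix}
  and Equation~\eqref{eq:kraw}}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
  Let $\zeta$ be a primitive $M$th root of unity. For any $w$, $j$
  and~$S$,
  \[
    \frac M{2^k}\sum_{b\in\Bcal_j}\varphi_S(b)
    =\sum_{n=0}^{M-1}\zeta^{nj^2}\pi_{n,S},\qquad
    \pi_{n,S}:=\prod_{i\in S}\frac{1-\zeta^{nw_i}}2
    \prod_{i\notin S}\frac{1+\zeta^{nw_i}}2.
  \]
  Here $\pi_{0,S}$ equals $1$ if $S=\varnothing$, and $0$ otherwise.
  Choose $w\in[M]^k$ uniformly. For $0<n<M$, the $k$ factors of
  $\pi_{n,S}$ are independent, and each has mean squared modulus $1/2$.
  Hence $\Ex|\pi_{n,S}|\le2^{-k/2}=2^{-32D}$. There are at most
  $(16e)^{4D}\le2^{24D}$ sets $S$ with $|S|\le4D$, and $M\le2^D$. So some
  $w$ satisfies
  \[
    \sum_{|S|\le4D}\ \sum_{n=1}^{M-1}|\pi_{n,S}|\le2^{-7D}\le\tfrac13.
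  \]
  For this $w$ and every $j$, the case $S=\varnothing$ gives
  $M2^{-k}|\Bcal_j|\ge2/3$. The left side of~\eqref{eq:bias} is therefore
  at most $(1/3)/(2/3)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
  The levels visited are independent and uniform, so the last one is the
  level of $p'$ with probability $1/m$. Condition on all the levels. The
  vectors $b^1,\dots,b^\ell$ chosen by the walk are then independent.
  Given these as well, the cube part and the $k$ simplex coordinates of
  the walk are mutually independent.

  The uniform distribution on vectors of weight $2\alpha$ in $\Z_2^{2h}$
  is pointwise at most $2h+1$ times the distribution with independent
  coordinates of mean $\alpha/h$. Indeed, $2\alpha$ is a most likely
  weight under the latter. In every step $|1-2\alpha/h|\le1-2k/h$, and
  $2k/h\to\eps$. So the cube part ends at any given value with
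  probability at most
  \[
    (2h+1)^\ell\,2^{-2h}\bigl(1+(1-2k/h)^\ell\bigr)^{2h}
    =e^{o(h)}2^{-2h}.
  \]

  The $i$th simplex coordinate makes $n_i:=\sum_sb^s_i$ steps of the
  simple random walk on $K_q$, whose nontrivial eigenvalue is $-1/(q-1)$.
  It ends at any given value with probability at most
  $q^{-1}(1+q2^{-n_i})$. For $Z\subseteq[k]$, choose $Z'\subseteq Z$ of
  size $\min\{|Z|,4D\}\ge|Z|/16$. Since
  $2^{-b_i}=\frac34\bigl(1+\frac13(-1)^{b_i}\bigr)$,
  inequality~\eqref{eq:bias} gives, for every $j$,
  \[
    \Ex_{b\in\Bcal_j}\prod_{i\in Z}2^{-b_i}
    \le\Ex_{b\in\Bcal_j}\prod_{i\in Z'}2^{-b_i}
    \le\tfrac32\bigl(\tfrac34\bigr)^{|Z|/16}.
  \]
  Averaging over $b^1,\dots,b^\ell$, we obtain
  \begin{align*}
    \Ex\prod_{i=1}^k(1+q2^{-n_i})
    &=\sum_{Z\subseteq[k]}q^{|Z|}\prod_{s=1}^\ell
      \Ex\prod_{i\in Z}2^{-b^s_i}\\
    &\le\bigl(\tfrac32\bigr)^\ell
      \Bigl(1+q\bigl(\tfrac34\bigr)^{\ell/16}\Bigr)^k=e^{o(h)}.
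  \end{align*}
  The probability of ending at $p'$ is thus at most
  $e^{o(h)}m^{-1}2^{-2h}q^{-k}$, as required.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:kraw}]
  We start from the generating function of the Krawtchouk polynomials,
  \[
    \sum_{z\in\Z_2^{2h}}\varphi_S(z)\xi^{|z|}
    =(1-\xi)^{|S|}(1+\xi)^{2h-|S|}=(1-\xi^2)^{h-r}(1\pm\xi)^{2r}.
  \]
  For either sign, the coefficient of $\xi^{2\alpha}$ is
  $\sum_{i=0}^r(-1)^{\alpha-i}\binom{2r}{2i}\binom{h-r}{\alpha-i}$. Write
  $(y)_i:=y(y-1)\cdots(y-i+1)$. For $\alpha\in\{0,\dots,h\}$ and
  $0\le i\le r$,
  \[
    \binom{h-r}{\alpha-i}
    =\binom h\alpha\frac{(\alpha)_i\,(h-\alpha)_{r-i}}{(h)_r},
  \]
  where both sides vanish if $\alpha<i$ or $h-\alpha<r-i$. Hence
  \eqref{eq:kraw} holds with
  \[
    \kappa_r(\alpha):=\frac1{(h)_r}\sum_{i=0}^r(-1)^i\binom{2r}{2i}
    (\alpha)_i\,(h-\alpha)_{r-i}.\qedhere
  \]
\end{proof}

\end{document}
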